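# The Optimal Adaptive Regret of Convex and Smooth Functions for Every Loss Profile

Claude

*Autonomous unpublished manuscript*

**Abstract.** For convex, smooth and nonnegative losses, Zhang, Liu and Zhou (2019) bound the regret on every interval by the square root of the comparator's total loss, up to logarithmic factors. We determine how much more can be gained from the comparator's individual losses. The answer is tight up to universal constants for every multiset of losses and every dimension, provided the history is sufficiently long. Suppose the comparator loses $\varepsilon$ in each of $n$ rounds, so that the known bound scales as $\varepsilon^{1/2}\sqrt n$. In fixed dimension, the optimal static regret scales as $\varepsilon\sqrt n$, whereas the optimal adaptive regret scales as $\varepsilon^{3/4}\sqrt n$. Thus the small-loss bound can be improved polynomially, but adaptivity then has a polynomial price. The lower bound holds in one dimension, and a single algorithm matches it without knowing the losses or the horizon in advance.

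## 1 Introduction

In online convex optimization (OCO), a learner picks a point $\mathbf w_t$ from a convex set $\mathcal W\subseteq\mathbb R^d$, observes a convex function $f_t$, and pays $f_t(\mathbf w_t)$. Its regret on an interval $[r,s]$ against a comparator $\mathbf u\in\mathcal W$ is
$$
\operatorname{Regret}([r,s],\mathbf u)=\sum_{t=r}^s f_t(\mathbf w_t)-\sum_{t=r}^s f_t(\mathbf u).
$$
Static regret concerns the single interval $[1,T]$. In a drifting environment one wants small regret on all intervals at once, which is known as adaptive regret.

Write $L_r^s=\min_{\mathbf u\in\mathcal W}\sum_{t=r}^s f_t(\mathbf u)$. For smooth nonnegative losses, Zhang et al. (2019) obtain regret $O(\sqrt{L_r^s\log L_1^s\cdot\log L_r^s})$ on every interval, with additive logarithmic terms suppressed. The square root is unavoidable if the comparator is described by its total loss alone. However, the total does not distinguish a comparator that fails badly in a few rounds from one that is slightly wrong in every round. We therefore consider the whole *loss profile* $(f_r(\mathbf u),\dots,f_s(\mathbf u))$ and ask for the best regret bound that depends on these numbers, regardless of their order.

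Two obstacles stand in the way.

- For finitely many experts, the total loss in the static bound can be replaced by the sum of squared losses. Chen et al. (2021) show that this refinement cannot hold on every interval, so it is unclear whether any refinement can.
- A static bound for OCO obtained by discretizing the domain deteriorates with $d$, whereas the small-loss bound is dimension-free. A sharp answer has to interpolate between the two.

We identify two explicit functions of the profile, $\Psi_d$ and $V$. The minimax static regret is $\Theta(1+\Psi_d)$. With $\Lambda=\ln(2+L_1^s)$, the minimax adaptive regret over a long history is
$$
\Theta\big(\Psi_d+\sqrt{V\Lambda}+\Lambda\big).
$$
Corollary 1 gives the precise statement. For a flat profile, consisting of $n$ losses equal to $\varepsilon$, the rates are as follows.

| | Any dimension | Fixed $d$, up to logarithms |
|---|---|---|
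| Adaptive, Zhang et al. (2019) | $\tilde O(1+\sqrt{n\varepsilon})$ | $1+\varepsilon^{1/2}\sqrt n$ |
| Adaptive, optimal | $\Theta\big(\varepsilon\sqrt{nd\ln(1+\frac1{d\varepsilon})}+\varepsilon^{3/4}\sqrt{n\Lambda}+\Lambda\big)$ | $1+\varepsilon^{3/4}\sqrt n$ |
| Static, optimal | $\Theta\big(1+\varepsilon\sqrt{nd\ln(1+\frac1{d\varepsilon})}\big)$ | $1+\varepsilon\sqrt n$ |

The exponent $3/4$ comes from an assumption that Zhang et al. single out: the losses stay nonnegative outside the domain. A smooth function of this kind with value $\varepsilon$ at $\mathbf u$ can be affine on the domain with a slope of order $\sqrt\varepsilon$, but no steeper. Rare slopes $+\sqrt\varepsilon$, balanced by frequent slopes $-\varepsilon$, form a fair game with variance $\varepsilon^{3/2}$ per round. This yields the lower bound. A steeper function must be curved, and its curvature pays for its variance. This yields the upper bound. If nonnegativity is required only on the domain, the lower bound has exponent $1/2$.

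## 2 Related Work

Adaptive regret is due to Hazan and Seshadhri (2007), and its length-sensitive form to Daniely et al. (2015). For smooth losses, Jun et al. (2017) and Zhang et al. (2019) replace the length of the interval by the comparator's total loss. Cutkosky (2020) gives interval bounds in terms of squared gradient norms. Zhao et al. (2022) obtain the bound of Zhang et al. with one gradient per round, and Xie et al. (2026) combine it with a gradient-variation bound. Gradient-based bounds are incomparable with ours. The loss-based bounds in these works all depend on the profile through its sum.

The static small-loss bound for smooth functions is due to Srebro et al. (2010). Recently, Mayo (2026) and Sakaue (2026) have found minimax small-loss rates for linear and for Lipschitz convex losses, again in terms of a total loss.

For experts, Cesa-Bianchi et al. (2007) and Steinhardt and Liang (2014) bound the regret by the comparator's squared losses. Chen et al. (2021, Theorem 1) do so for all comparators simultaneously. Applied to a net of $\mathcal W$, their result gives static regret $O(\sqrt{d\ln T\sum_t f_t(\mathbf u)^2}+d\ln T)$. So, up to logarithms, the static upper bound in fixed dimension is a consequence of known results. Our Theorem 1 determines the rate up to constants in all dimensions.

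The closest lower bound is Theorem 18 of Chen et al. (2021), which rules out the interval version of their guarantee by playing a constant expert against a random one. It does not address smooth losses that are nonnegative everywhere, or determine an optimal rate. Our lower bound also uses a known principle: protection against a rare event must be paid for in other outcomes, and this cost accumulates over blocks (Even-Dar et al., 2008; Panigrahy and Popat, 2013, Observation 16).

Several other ingredients are borrowed.

- The meta-algorithm is ML-Prod (Gaillard et al., 2014).
- Experts start at loss-dependent markers, as in Zhang et al. (2019). The markers are driven by the learner's own loss, as in Zhao et al. (2022).
- Cancelling a variance term against a Bregman divergence follows Yan et al. (2024) and Xie et al. (2026).
- The expert-algorithm combines chaining (Gaillard and Gerchinovitz, 2015), corrected losses (Steinhardt and Liang, 2014) and strongly log-concave Gibbs measures (Gopi et al., 2022). Its recursion has the form of the Parisi recursion (Talagrand, 2006).
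- The static lower bound adapts the phased construction of Ben-David et al. (2009).

## 3 Main Results

We define the two complexity measures, settle the static problem, and then give matching bounds for the adaptive problem. All constants, including those hidden in $O(\cdot)$ and $\Theta(\cdot)$, are universal. We write $[x]_+=\max(x,0)$.

### 3.1 Loss Profiles

**Assumption 1.** The domain $\mathcal W\subset\mathbb R^d$ is nonempty, closed and convex, with diameter at most $1$.

**Assumption 2.** Each $f_t$ is convex, nonnegative and $1$-smooth on $\mathbb R^d$.

**Assumption 3.** Each $f_t$ is at most $1$ on $\mathcal W$.

This is the setting of Zhang et al. (2019) with normalized constants. They state smoothness on $\mathcal W$ only, but the self-bounding inequality that they use needs it outside $\mathcal W$ as well. Under Assumption 2, we have $0\le f_t(\mathbf w-\nabla f_t(\mathbf w))\le f_t(\mathbf w)-\frac12\|\nabla f_t(\mathbf w)\|^2$, and hence
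$$
\|\nabla f_t(\mathbf w)\|^2\le 2f_t(\mathbf w).\tag{1}
$$

A *profile* is a vector $\boldsymbol\epsilon\in[0,1]^n$, and its total is $L(\boldsymbol\epsilon)=\sum_i\epsilon_i$. We write $\boldsymbol\epsilon'\preceq\boldsymbol\epsilon$ if some permutation of $\boldsymbol\epsilon'$ is entrywise at most $\boldsymbol\epsilon$. For $k\ge0$, let
$$
\rho_k=16^{1-2^k}\le16^{-k},\qquad S_k(\boldsymbol\epsilon)=\sum_{i=1}^n\min\{d\epsilon_i^2,\rho_k\epsilon_i\}.
$$
The two complexity measures are
$$
\Psi_d(\boldsymbol\epsilon)=\sum_{k\ge0}\sqrt{2^kS_k(\boldsymbol\epsilon)},\qquad
V(\boldsymbol\epsilon)=\min_{0\le\theta\le1}\Big\{\sqrt\theta\,L(\boldsymbol\epsilon)+\sum_{i=1}^n[\epsilon_i-\theta]_+\Big\}.
$$
Neither increases when entries are decreased or deleted. We omit the argument $\boldsymbol\epsilon$ when it is clear.

To evaluate $\Psi_d$, sort the positive entries into buckets. Let $\mathcal B_0=\{i:d\epsilon_i>\rho_1\}$ and $U_0=\sum_{i\in\mathcal B_0}\epsilon_i$. For $j\ge1$, let $\mathcal B_j=\{i:\rho_{j+1}<d\epsilon_i\le\rho_j\}$ and $U_j=d\sum_{i\in\mathcal B_j}\epsilon_i^2$.

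**Lemma 1.** *Every profile satisfies $\Psi_d\le2\sqrt L$, $V\le L\sqrt{\max_i\epsilon_i}\le L$, and*
$$
\frac14\sum_{j\ge0}\sqrt{2^jU_j}\le\Psi_d\le6\sum_{j\ge0}\sqrt{2^jU_j}.
$$
*If all entries equal $\varepsilon>0$, then $V=n\varepsilon^{3/2}$ and $\Psi_d=\Theta\big(\varepsilon\sqrt{nd\ln(1+1/(d\varepsilon))}\big)$.*

### 3.2 Nested Exponential Weights (NEW)

Our expert-algorithm runs exponential weights at several spatial scales, with larger learning rates at finer scales.

For an integer $K\ge1$, let $\mathcal A_K$ be the set of nondecreasing sequences $\boldsymbol\alpha=(\alpha_0,\dots,\alpha_K)$ of integer powers of two with $2^{-K-8}\le\alpha_k\le2^{2k-8}$. There are $3K+1$ possible exponents, so $|\mathcal A_K|\le\binom{4K+1}{K+1}\le2^{4K+1}$. Each such sequence satisfies
$$
\sum_{k=0}^K\alpha_k\rho_k\le2^{-7}.\tag{2}
$$
Given $\boldsymbol\alpha$, set $\eta_k=d\alpha_k$, $\sigma_k^2=\rho_k/d$, $\tau_k=16\sigma_k^2$ and $b=\alpha_K\rho_K$.

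For a continuous convex function $F:\mathcal W\to[0,\infty)$, define functions on $\mathbb R^d$ by
$$
\Phi_K[F](\mathbf x)=\min_{\mathbf u\in\mathcal W}\Big\{F(\mathbf u)+\frac{\|\mathbf u-\mathbf x\|^2}{2b}\Big\},
$$
$$
\Phi_k[F](\mathbf x)=-\frac1{\eta_k}\ln\mathbb E\exp\big(-\eta_k\Phi_{k+1}[F](\mathbf x+\sigma_k\mathbf G)\big),\qquad 0\le k<K,
$$
where $\mathbf G$ is a standard Gaussian vector. Let $\mathbf p(\mathbf x)$ be the minimizer in the first line. Let $P_k$ be the Markov kernel
$$
P_k(\mathbf x,d\mathbf y)\propto\exp\Big(-\eta_k\Phi_{k+1}[F](\mathbf y)-\frac{\|\mathbf y-\mathbf x\|^2}{2\sigma_k^2}\Big)d\mathbf y.
$$
The losses are corrected by means of Huber functions:
$$
h_k(z)=\begin{cases}z^2,&0\le z\le\tau_k,\\2\tau_kz-\tau_k^2,&z>\tau_k,\end{cases}
\qquad\omega(z)=8bz+\sum_{k<K}2\eta_kh_k(z).
$$

> **Algorithm 1: Nested exponential weights (NEW)**
>
> Input: $K$ and $\boldsymbol\alpha\in\mathcal A_K$. Fix $\mathbf o\in\mathcal W$ and set $F=0$. In round $t$:
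> 1. Form $\mathbf p$ and $P_0,\dots,P_{K-1}$ from $F$.
> 2. Submit $\mathbf x_t=\mathbb E\,\mathbf p(\mathbf X_K)$, where $\mathbf X_0=\mathbf o$ and $\mathbf X_{k+1}\sim P_k(\mathbf X_k,\cdot)$.
> 3. Receive a loss $\ell_t$ and replace $F$ by $F+\ell_t+\omega(2\ell_t)$.

**Lemma 2.** *For every profile $\boldsymbol\epsilon$ with $L(\boldsymbol\epsilon)\le2^K$, there is an $\boldsymbol\alpha\in\mathcal A_K$ with the following property. Let $\ell_1,\dots,\ell_n:\mathbb R^d\to[0,\infty)$ be convex, with $\|\nabla\ell_t\|^2\le4\ell_t$ almost everywhere. Under Assumption 1, NEW satisfies*
$$
\sum_{t=1}^n\big[\ell_t(\mathbf x_t)-\ell_t(\mathbf u)\big]=O\big(1+\Psi_d(\boldsymbol\epsilon)\big)
$$
*for every $\mathbf u\in\mathcal W$ with $(\ell_t(\mathbf u)/2)_{t\le n}\preceq\boldsymbol\epsilon$.*

**Theorem 1.** *Fix $d$ and a profile $\boldsymbol\epsilon$ of length $n\ge1$. Under Assumptions 1–3, some algorithm has regret $O(1+\Psi_d(\boldsymbol\epsilon))$ on $[1,n]$ against every comparator whose profile is $\preceq\boldsymbol\epsilon$. On the Euclidean ball of diameter $1$, every algorithm has regret $\Omega(1+\Psi_d(\boldsymbol\epsilon))$ against some such comparator on some sequence.*

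**Remark:** The upper bound has no additive term in $d$ and no factor of $\log n$. Lower bounds here and below allow the algorithm to know $\boldsymbol\epsilon$ and to randomize, in which case regret means expected regret on a fixed sequence.

### 3.3 A Lower Bound for Adaptive Regret

Fix a profile $\boldsymbol\epsilon$ of length $n$ and an integer $N$. Let $\mathcal F(\boldsymbol\epsilon,N)$ consist of the sequences of length $T=Nn$ that satisfy Assumptions 2 and 3 and have
$$
L_1^T\le N\big(L(\boldsymbol\epsilon)+\ln N\big).
$$
Call an algorithm *consistent* if its static regret is at most $N^{3/4}$ on every sequence in $\mathcal F(\boldsymbol\epsilon,N)$.

This requirement is mild. For large $N\ge n^3$, it is met by any algorithm with $\tilde O(\sqrt T)$ static regret. For large $N\ge L(\boldsymbol\epsilon)^3$, it is met by any algorithm whose static regret is at most $\sqrt{1+L_1^T}$ times a polylogarithm of $2+L_1^T$.

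**Theorem 2.** *There are constants $c,N_0>0$ such that the following holds. Let $\mathcal W=[0,1]$, let $\boldsymbol\epsilon$ be any profile of length $n$, and let $N_0\le N\le e^n$. For every consistent algorithm, there are a sequence in $\mathcal F(\boldsymbol\epsilon,N)$ and an interval $I$ of length $n$ such that the point $0$ is optimal on $I$, its profile on $I$ is $\preceq\boldsymbol\epsilon$, and*
$$
\operatorname{Regret}(I,0)\ge c\Big(\sqrt{V(\boldsymbol\epsilon)\ln N}+\ln N\Big).
$$
*If Assumption 2 is relaxed to require nonnegativity only on $\mathcal W$, the same statement holds with $L(\boldsymbol\epsilon)$ in place of $V(\boldsymbol\epsilon)$.*

**Remark:** Take $\epsilon_i=n^{-1/2}$ and $T=n^4$. The minimax static regret for this profile is $\Theta(\sqrt{\ln n})$. Yet every algorithm with $\tilde O(\sqrt T)$ static regret suffers $\Omega(n^{1/8}\sqrt{\ln n})$ on some interval against such a comparator. The small-loss bound for this interval is $\tilde O(n^{1/4})$.

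### 3.4 A Matching Strongly Adaptive Algorithm

#### 3.4.1 The Procedure

A *configuration* is a tuple $(K,\boldsymbol\alpha,\gamma,\theta)$ with
$$
K\ge1,\qquad\boldsymbol\alpha\in\mathcal A_K,\qquad\gamma\in\{2^{-4-j}:0\le j\le K\},\qquad\theta\in\{4^{-j}:0\le j\le K\}.
$$
For each $K$ there are at most $2^{4K+1}(K+1)^2\le2^{7K}$ configurations. Hence the numbers $2^{-8K}$ sum to at most $1$ over all configurations.

Let $\widehat L_t=\sum_{i=1}^tf_i(\mathbf w_i)$, with $\widehat L_0=0$. Round $t$ is a *marker* if $t=1$ or $\lfloor\widehat L_{t-1}\rfloor>\lfloor\widehat L_{t-2}\rfloor$.

> **Algorithm 2: Profile-adaptive learner**
>
> In round $t$:
> 1. If $t$ is a marker, start one expert $E$ for each configuration. It runs NEW with $(K,\boldsymbol\alpha)$ and has initial weight $M_E=2^{-8K}$.
> 2. Collect the experts' predictions $\mathbf x_{t,E}$ and submit $\mathbf w_t=\sum_E\gamma_EM_E\mathbf x_{t,E}\big/\sum_E\gamma_EM_E$.
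> 3. Receive $f_t$ and multiply each $M_E$ by $1+\gamma_E\langle\nabla f_t(\mathbf w_t),\mathbf w_t-\mathbf x_{t,E}\rangle$.
> 4. Give expert $E$ the loss $\ell_t=f_t+4\gamma_E[f_t-\theta_E]_+$.

#### 3.4.2 Theoretical Guarantees

The following inequality is the source of $V$ in the upper bound.

**Lemma 3.** *Let $f$ satisfy Assumption 2 and let $\|\mathbf w-\mathbf x\|\le1$. Put $z=f(\mathbf w)$, $y=f(\mathbf x)$ and $q=\langle\nabla f(\mathbf w),\mathbf w-\mathbf x\rangle$. For all $\theta\ge0$ and $0<\gamma\le1/4$,*
$$
z-y\le q-\gamma q^2+3\gamma\sqrt\theta\,(z+y)+4\gamma[y-\theta]_+.
$$

**Theorem 3.** *Under Assumptions 1–3, for every interval $[r,s]$ and every $\mathbf u\in\mathcal W$, Algorithm 2 satisfies*
$$
\operatorname{Regret}([r,s],\mathbf u)=O\Big(\Psi_d(\boldsymbol\epsilon)+\sqrt{V(\boldsymbol\epsilon)\Lambda}+\Lambda\Big),
$$
*where $\boldsymbol\epsilon=(f_r(\mathbf u),\dots,f_s(\mathbf u))$ and $\Lambda=\ln(2+L_1^s)$. If the horizon $T$ is known, a variant with $O(\log^3T)$ projected gradient steps per round satisfies the same bound with $\sqrt{L(\boldsymbol\epsilon)}$ in place of $\Psi_d(\boldsymbol\epsilon)$.*

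**Remark:** By Lemma 1, both bounds are $O(\sqrt{L\Lambda}+\Lambda)$ on every profile, so they imply the rate of Zhang et al. (2019). If the comparator's losses are at most $\Lambda^{-2}$, both are $O(\sqrt L+\Lambda)$, and no logarithm multiplies the leading term. Algorithm 2 itself uses countably many experts and Gaussian integrals, and we make no claim about its running time.

**Corollary 1.** *There is a constant $N_1$ such that the following holds. Let $\mathcal W$ be the Euclidean ball of diameter $1$ in $\mathbb R^d$, let $\boldsymbol\epsilon$ be any profile of length $n$, and let $\max\{N_1,L(\boldsymbol\epsilon)^3\}\le N\le e^n$. Then*
$$
\inf\ \sup\ \operatorname{Regret}(I,\mathbf u)=\Theta\Big(\Psi_d(\boldsymbol\epsilon)+\sqrt{V(\boldsymbol\epsilon)\ln N}+\ln N\Big).
$$
*The infimum is over consistent algorithms. The supremum is over sequences in $\mathcal F(\boldsymbol\epsilon,N)$, intervals $I$ of length $n$, and comparators whose profile on $I$ is $\preceq\boldsymbol\epsilon$. Algorithm 2 attains this rate for all such $\boldsymbol\epsilon$ and $N$ simultaneously.*

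## 4 Analysis

Lemma 1 is proved in the appendix. For the lower bounds we may assume that the algorithm is deterministic. Indeed, replacing each decision by its expectation over the algorithm's randomness does not increase the expected loss in any round.

Both lower bounds use the *ramp* of slope $g\ge0$:
$$
\zeta_g(x)=\begin{cases}0,&x\le-g,\\(x+g)^2/2,&-g\le x\le0,\\g^2/2+gx,&x\ge0.\end{cases}
$$
It is convex, nonnegative and $1$-smooth. It is at most $1$ whenever $g\le1/2$ and $x\le1$.

### 4.1 Proof of Lemma 2

We use two standard facts. First, marginals of log-concave functions are log-concave (Prékopa, 1973). Hence the functions $\Phi_k[F]$, which are finite and nonnegative, are also convex.

Second, let $\mu$ have density proportional to $\exp(-U(\mathbf y)-\|\mathbf y-\mathbf x\|^2/(2\sigma^2))$ with $U$ convex. For locally Lipschitz $g\in L^2(\mu)$,
$$
\operatorname{Ent}_\mu(g^2)\le2\sigma^2\,\mathbb E_\mu\|\nabla g\|^2,\qquad\operatorname{Var}_\mu(g)\le\sigma^2\,\mathbb E_\mu\|\nabla g\|^2,\tag{3}
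$$
where $\operatorname{Ent}(\psi)=\mathbb E[\psi\ln\psi]-\mathbb E\psi\ln\mathbb E\psi$ (Bakry and Émery, 1985; Bobkov and Ledoux, 2000). This applies to each $P_k(\mathbf x,\cdot)$ with $\sigma=\sigma_k$.

Call $Z:\mathbb R^d\to[0,\infty)$ *tame* if $\sqrt Z$ is $2$-Lipschitz. Equivalently, $Z$ is locally Lipschitz and $\|\nabla Z\|^2\le16Z$ almost everywhere. Tame functions grow at most quadratically, which justifies the integrals and differentiations below.

Let $\chi_k(z)=z-2\eta_kh_k(z)$. This function is concave and vanishes at $0$. Since $4\eta_k\tau_k=64\alpha_k\rho_k\le1/2$ by (2), we also have $0\le\chi_k'\le1$.

**Lemma 4.** *If $Z$ is tame, then $-\eta_k^{-1}\ln P_ke^{-\eta_kZ}\ge P_k\chi_k(Z)$, and the function $P_k\chi_k(Z)$ is tame.*

*Proof.* Drop the index $k$, and take expectations under $P(\mathbf x,\cdot)$. Split $Z=Z_-+Z_+$, where $Z_-=\min(Z,\tau)$ and $Z_+=[Z-\tau]_+$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives
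$$
\frac1{2\eta}\ln\mathbb Ee^{-2\eta Z_-}\le-\mathbb EZ_-+\eta\,\mathbb EZ_-^2.\tag{4}
$$
For $\lambda>0$, apply (3) to $g=e^{-\lambda Z_+/2}$:
$$
\operatorname{Ent}(e^{-\lambda Z_+})\le\frac{\tau\lambda^2}2\,\mathbb E\big[Z1_{Z>\tau}\,e^{-\lambda Z_+}\big]\le\frac{\tau\lambda^2}2\,\mathbb E[Z1_{Z>\tau}]\;\mathbb Ee^{-\lambda Z_+}.
$$
The last step holds because a nondecreasing and a nonincreasing function of $Z$ have nonpositive covariance.

The function $\lambda\mapsto\lambda^{-1}\ln\mathbb Ee^{-\lambda Z_+}$ tends to $-\mathbb EZ_+$ as $\lambda\to0$. Its derivative is $\operatorname{Ent}(e^{-\lambda Z_+})/(\lambda^2\mathbb Ee^{-\lambda Z_+})$. Integrating up to $2\eta$ gives
$$
\frac1{2\eta}\ln\mathbb Ee^{-2\eta Z_+}\le-\mathbb EZ_++\eta\tau\,\mathbb E[Z1_{Z>\tau}].\tag{5}
$$
By the Cauchy–Schwarz inequality, $\eta^{-1}\ln\mathbb Ee^{-\eta Z}$ is at most the sum of the left sides of (4) and (5). Since $Z_-^2+\tau Z1_{Z>\tau}\le2h(Z)$, the first claim follows.

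For the second claim, put $\tilde Z=\chi(Z)$. Concavity gives $z\chi'(z)\le\chi(z)$, so $\|\nabla\tilde Z\|^2\le16\chi'(Z)^2Z\le16\tilde Z$. For a unit vector $\mathbf e$, differentiation under the integral gives
$$
\langle\mathbf e,\nabla P\tilde Z(\mathbf x)\rangle=\sigma^{-2}\operatorname{Cov}\big(\langle\mathbf e,\mathbf y\rangle,\tilde Z(\mathbf y)\big).
$$
By (3), the two variances are at most $\sigma^2$ and $16\sigma^2P\tilde Z(\mathbf x)$. Thus $\|\nabla P\tilde Z\|^2\le16P\tilde Z$. ∎

**One round.** Let $F$ be the function held at the start of round $t$, and put $Y=\ell_t+\omega(2\ell_t)$. The function $\omega$ is convex, and (2) gives $0\le\omega'\le1/2$. Hence $Y$ is convex and tame, with $\ell_t\le Y\le2\ell_t$. Let $\Delta_k=\Phi_k[F+Y]-\Phi_k[F]$. We show that
$$
\Delta_0(\mathbf o)\ge\ell_t(\mathbf x_t).\tag{6}
$$

By tameness, a subgradient $\mathbf g$ of $Y$ at $\mathbf p=\mathbf p(\mathbf x)$ satisfies $\|\mathbf g\|^2\le16Y(\mathbf p)$. The objective defining $\Phi_K[F](\mathbf x)$ is $1/b$-strongly convex, so
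$$
\Delta_K(\mathbf x)\ge\min_{\mathbf u}\Big\{\frac{\|\mathbf u-\mathbf p\|^2}{2b}+Y(\mathbf p)+\langle\mathbf g,\mathbf u-\mathbf p\rangle\Big\}\ge(1-8b)Y(\mathbf p(\mathbf x))=:Z_K(\mathbf x).
$$
The proximal map $\mathbf p$ is $1$-Lipschitz, so $Z_K$ is tame. For $k<K$, the definitions give
$$
\Delta_k=-\eta_k^{-1}\ln P_ke^{-\eta_k\Delta_{k+1}}.
$$
Set $Z_k=P_k\chi_k(Z_{k+1})$. Lemma 4 and backward induction show that $Z_k$ is tame and $\Delta_k\ge Z_k$.

Each $\chi_k$ is nondecreasing and concave, so repeated use of Jensen's inequality yields
$$
Z_0(\mathbf o)\ge\mathbb E\big[\chi_0\circ\cdots\circ\chi_{K-1}\big((1-8b)\bar Y\big)\big],\qquad\bar Y=Y(\mathbf p(\mathbf X_K)).
$$
All intermediate arguments lie in $[0,\bar Y]$, so $\chi_k$ subtracts at most $2\eta_kh_k(\bar Y)$. The right side is therefore at least $\mathbb E[\bar Y-\omega(\bar Y)]$. Since $Y-\omega(Y)\ge Y-\omega(2\ell_t)=\ell_t$, convexity of $\ell_t$ proves (6).

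**The final potential.** Let $b_k=\sum_{j=k}^K\alpha_j\rho_j$, so that $b_K=b$ and $b_k=b_{k+1}+\eta_k\sigma_k^2$. A Gaussian integral gives
$$
-\frac1{\eta_k}\ln\mathbb E\exp\Big(-\frac{\eta_k\|\mathbf x+\sigma_k\mathbf G-\mathbf u\|^2}{2b_{k+1}}\Big)=\frac1{2\alpha_k}\ln\frac{b_k}{b_{k+1}}+\frac{\|\mathbf x-\mathbf u\|^2}{2b_k}.
$$
Since $\alpha_k\le\alpha_{k+1}$, we have $\ln(b_k/b_{k+1})\le\ln(1+16^{2^k})\le3\cdot2^k$. Also $b_0\ge\alpha_0$. Starting from $\Phi_K[F](\mathbf x)\le F(\mathbf u)+\|\mathbf x-\mathbf u\|^2/(2b)$, we obtain
$$
\Phi_0[F](\mathbf o)\le F(\mathbf u)+2\sum_{k=0}^K\frac{2^k}{\alpha_k}.
$$
Moreover, $h_k(z)\le\min(z^2,2\tau_kz)$ implies
$$
\omega(2y)\le16by+128\sum_{k<K}\alpha_k\min(dy^2,\rho_ky).
$$
Summing (6), and using that the initial potential is nonnegative, gives
$$
\sum_{t=1}^n\big[\ell_t(\mathbf x_t)-\ell_t(\mathbf u)\big]\le32bL+\sum_{k=0}^K\Big(\frac{2^{k+1}}{\alpha_k}+512\,\alpha_kS_k\Big).\tag{7}
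$$

**Tuning.** Let $\alpha_k$ be the largest power of two not exceeding $\min\{2^{2k-8},\sqrt{2^k/S_k}\}$, with $1/0=\infty$. The sequence $S_k$ is nonincreasing and bounded by $L\le2^K$, so $\boldsymbol\alpha\in\mathcal A_K$. We have
$$
2^k/\alpha_k\le2^{9-k}+2\sqrt{2^kS_k},\qquad\alpha_kS_k\le\sqrt{2^kS_k},\qquad32bL\le1.
$$
Thus (7) is $O(1+\Psi_d)$. ∎

### 4.2 Proof of Theorem 1

The upper bound follows from (1) and Lemma 2 with $\ell_t=f_t$.

For the lower bound, center the ball at the origin and write $w^{(i)}$ for the $i$-th coordinate of $\mathbf w$. We give three constructions, each padded with zero functions to length $n$.

**A constant.** One of the two losses $\frac12(w^{(1)}\pm\frac12)^2$ forces regret at least $1/8$ in the first round, against a comparator with zero loss.

The other two constructions are built from *tests*. A test is specified by a coordinate $i$, an interval $[m-\delta,m+\delta]\subseteq[-\frac12,\frac12]$, and slopes $g_t\le1/2$. It presents the losses
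$$
f_t(\mathbf w)=\zeta_{g_t}\big(\delta+\xi_t(w^{(i)}-m)\big),
$$
where the $\xi_t$ are independent uniform signs. These losses satisfy Assumptions 2 and 3. By convexity, the learner's expected loss in round $t$ is at least $\zeta_{g_t}(\delta)$. If $u^{(i)}$ lies in the interval, then
$$
f_t(\mathbf u)=\zeta_{g_t}(\delta)+g_t\xi_t(u^{(i)}-m)\le g_t^2/2+2g_t\delta.\tag{8}
$$
After the test, retain the outer quarter of the interval on the side opposite to the sign of $\sum_tg_t\xi_t$, breaking ties arbitrarily. Against any comparator whose $i$-th coordinate ends up in that quarter, Khintchine's inequality bounds the expected regret of the test from below by
$$
\frac\delta2\,\mathbb E\Big|\sum_tg_t\xi_t\Big|\ge\frac\delta4\sqrt{\sum_tg_t^2}.\tag{9}
$$

**Bucket $0$.** Suppose $U_0\ge1$. Make each entry of $\mathcal B_0$ with $\epsilon_t\ge U_0/d$ a group of its own. Pack the other entries greedily into groups with sums in $[U_0/d,2U_0/d)$, except possibly for one lighter group. This produces at most $d$ groups.

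If group $i$ has sum $\mu_i$, run a test on coordinate $i$ with
$$
m=0,\qquad\delta_i=\tfrac12\sqrt{\mu_i/U_0},\qquad g_t=\sqrt{\epsilon_t}/8.
$$
The product of these intervals, with unused coordinates set to zero, lies in the ball. Every entry of group $i$ satisfies $\delta_i^2\le\frac14\max(\epsilon_t,2/d)\le8\epsilon_t$, so (8) is at most $\epsilon_t$. By (9), the expected regret is at least $\sqrt{U_0}/64$. If $U_0<1$, the first construction already gives this bound.

**Buckets $j\ge1$.** We proceed in phases $l=1,2,\dots$. Phase $l$ runs one test on each coordinate, with half-width $\delta_l=4^{-l}/\sqrt d$. The first intervals are centered at $0$, and each later interval is the quarter retained in the preceding phase. The resulting cubes are nested and lie in the ball. We take $\mathbf u$ in the last retained cube.

Bucket $j$ uses phases $2^{j-1},\dots,2^j-1$, which contain $n_j=d2^{j-1}$ tests. Deal its entries to these tests cyclically, in decreasing order, and set $g_t=\epsilon_t/(4\delta_l)$. Since $\delta_l^2\ge\rho_j/d\ge\epsilon_t$, we have $g_t\le1/4$, and (8) is at most $\epsilon_t$.

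The sums of $\epsilon_t^2$ in any two of these tests differ by at most $\rho_j^2/d^2$. Each sum is therefore at least $U_j/(dn_j)-\rho_j^2/d^2$. By (9), the total expected regret is at least
$$
\frac1{16}\sum_{j\ge1}n_j\Big(\sqrt{\frac{U_j}{dn_j}}-\frac{\rho_j}d\Big)\ge\frac1{16}\Big(\sum_{j\ge1}\sqrt{2^{j-1}U_j}-1\Big).
$$

In each random construction, some realization is at least as large as the expectation. By Lemma 1, the largest of the three bounds is $\Omega(1+\Psi_d)$. ∎

### 4.3 Proof of Theorem 2

We first isolate the repetition argument.

**Lemma 5.** *Consider a finitely supported distribution over blocks $(f_1,\dots,f_n)$, two points $u,v\in\mathcal W$, a number $R>0$, and an event $\mathcal E$ of probability at least $\pi>0$. Suppose that:*

1. *every algorithm has nonnegative expected regret against $v$ on a random block;*
2. *on $\mathcal E$, we have $\sum_t[f_t(v)-f_t(u)]\ge2R$.*

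*Then for every algorithm there is a concatenation of $N$ blocks from the support on which either some block in $\mathcal E$ has regret greater than $R$ against $u$, or the total regret against $v$ is at least $N\pi R$.*

*Proof.* Suppose the first alternative never occurs. Fix the earlier blocks, and let $Z$ be the regret against $v$ on the next random block. On $\mathcal E$ we have $Z\le R-2R=-R$. Since $\mathbb EZ\ge0$, it follows that $\mathbb E[Z1_{\mathcal E^c}]\ge\pi R$. So some block has $Z\ge\pi R$. Choose such a block $N$ times in succession. ∎

We use $u=0$ and distinguish two cases. Throughout, $N_0$ is sufficiently large.

**Case 1: $V<\ln N$.** Let $m=\lfloor(\ln N)/8\rfloor\le n$. A block consists of $m$ independent uniform choices between $w^2/2$ and $(1-w)^2/2$, followed by zero functions. The expected loss is minimized at $v=1/2$. This point loses $m/8$ per block, so all concatenations belong to $\mathcal F(\boldsymbol\epsilon,N)$.

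Let $\mathcal E$ be the event that all $m$ choices are $w^2/2$. On $\mathcal E$, the point $0$ has zero loss. Lemma 5 applies with $R=m/16$ and $\pi=N^{-1/8}$. Since $N\pi R>N^{3/4}$, consistency excludes the second alternative. The first gives regret $\Omega(\ln N)$, which suffices in this case.

**Case 2: $V\ge\ln N$.** We use the largest entries of the profile for rare positive slopes and the remaining entries for negative slopes.

*Allocating the entries.* Sort the profile in decreasing order. Let $m\ge0$ be the largest index with
$$
\sum_{i\le m}\sqrt{\epsilon_i}\le L/4.
$$
Since $\sum_i\sqrt{\epsilon_i}\ge L>0$, we have $m<n$. Put $Q=\sum_{i\le m}\epsilon_i\le L/4$. Taking $\theta=\epsilon_{m+1}$ in the definition of $V$ gives
$$
V\le\sqrt{\epsilon_{m+1}}\,L+Q\le4\sqrt{\epsilon_{m+1}}\sum_{i\le m+1}\sqrt{\epsilon_i}+Q\le5Q+4.
$$
As $V\ge8$, it follows that $Q\ge V/10$.

The remaining entries sum to at least $3L/4$, and each is at most $\sqrt{\epsilon_i}$ for every $i\le m$. We can therefore greedily choose disjoint sets $J_1,\dots,J_m\subseteq\{m+1,\dots,n\}$ with
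$$
\sqrt{\epsilon_i}\le\sum_{j\in J_i}\epsilon_j\le2\sqrt{\epsilon_i}.
$$
The entries do not run out, because these sets use total mass at most $L/2$. Put $a_i=\sqrt{\epsilon_i}/2>0$, and choose $g_j\in[0,\epsilon_j/2]$ so that $\sum_{j\in J_i}g_j=a_i/2$.

*The random block.* A block consists of $m$ independent stages, followed by zero functions up to length $n$. Stage $i$ goes through the indices $j\in J_i$, one per round:

- With probability $g_j/(a_i+g_j)$, it presents $\zeta_{a_i}(w)$, and the stage ends.
- Otherwise, it presents $\zeta_{g_j}(1-w)$ and moves to the next index, if there is one.

On $[0,1]$ these functions are affine, with slopes $a_i$ and $-g_j$. Each slope has conditional mean zero. Hence every algorithm has expected regret zero against $v=1$.

At the point $0$, the first function has value $\epsilon_i/8$ and occurs at most once. The second has value $g_j^2/2+g_j\le\epsilon_j$. So the profile of $0$ is always $\preceq\boldsymbol\epsilon$. The point $v$ loses at most $\sum_i2a_i+L/8\le L$ per block, so all concatenations belong to $\mathcal F(\boldsymbol\epsilon,N)$.

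*A large deviation.* Let $X_i$ be the sum of the slopes in stage $i$, and let
$$
X=\sum_iX_i=\sum_t\big[f_t(1)-f_t(0)\big].
$$
The $X_i$ are independent and centered. Either $X_i=-a_i/2$ or $X_i\in[a_i/2,a_i]$. In particular, $a_i/2\le|X_i|\le a_i\le1/2$.

Put $A=\sum_ia_i^2=Q/4\ge V/40$ and $\beta=\sqrt{\ln N/(40A)}\le1$. The inequalities $1+x+x^2/3\le e^x\le1+x+x^2$ for $|x|\le1$ give
$$
\mathbb Ee^{\beta X}\ge\prod_i\Big(1+\frac{\beta^2a_i^2}{12}\Big)\ge e^{\beta^2A/16}=N^{1/640},\qquad\mathbb Ee^{2\beta X}\le e^{4\beta^2A}=N^{1/10}.
$$
By the Paley–Zygmund inequality, the event $\mathcal E=\{e^{\beta X}\ge\frac12\mathbb Ee^{\beta X}\}$ has probability at least $\pi=\frac14N^{-1/10}$. On this event,
$$
X\ge\frac1\beta\Big(\frac{\ln N}{640}-\ln2\Big)\ge\frac{\ln N}{1280\,\beta}\ge\frac{\sqrt{V\ln N}}{1280}=:2R.
$$
In particular $X>0$, so the point $0$ is optimal on the block. Again $N\pi R>N^{3/4}$. Lemma 5 and consistency give a block with regret greater than $R$, and $\sqrt{V\ln N}\ge\ln N$ in this case.

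**Nonnegativity on $\mathcal W$ only.** If $L<\ln N$, use the construction of Case 1. Otherwise, modify Case 2 by taking $m=\lfloor L/4\rfloor$, $a_i=1/2$, and sets $J_i$ with mass in $[1,2]$. Replace $\zeta_{a_i}(w)$ by $w/2$, which is now allowed and vanishes at $0$. Then $A=m/4\ge L/40$, and the rest of Case 2 applies with $L$ in place of $V$. ∎

### 4.4 Proof of Lemma 3

Let $\varphi(\xi)=f(\mathbf x+\xi(\mathbf w-\mathbf x))$ and $a=\varphi'(0)$. Then $q=\varphi'(1)$, and $\varphi'$ is nondecreasing and $1$-Lipschitz. Hence $a\le z-y\le q$ and $q-a\le1$. Moreover,
$$
B:=q-(z-y)=\int_0^1\big(q-\varphi'(\xi)\big)d\xi\ge\int_0^1[q-a-\xi]_+\,d\xi=\frac{(q-a)^2}2.
$$
Thus both $a$ and $z-y$ are within $\sqrt{2B}$ of $q$. By (1), $a^2\le2y$, so
$$
q^2\le4B+2\min\{2y,(z-y)^2\}.
$$
Next,
$$
\min\{2y,(z-y)^2\}\le\min\{2\theta,(z-y)^2\}+2[y-\theta]_+\le\sqrt{2\theta}\,(z+y)+2[y-\theta]_+.
$$
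Therefore $q^2\le4B+3\sqrt\theta(z+y)+4[y-\theta]_+$. Multiply by $\gamma$ and use $4\gamma B\le B=q-(z-y)$. ∎

### 4.5 Proof of Theorem 3

By (1) and Assumptions 1 and 3, the inner products in Step 3 have absolute value at most $\sqrt2$. Since $\gamma_E\le1/16$, all weights stay positive. By the choice of $\mathbf w_t$, Step 3 preserves their sum. There are at most $1+\widehat L_s$ markers up to round $s$, so the total weight after that round is at most $1+\widehat L_s$. In particular, all sums in the algorithm converge absolutely.

Fix $[r,s]$ and $\mathbf u$. We may assume $L=L(\boldsymbol\epsilon)\le\widehat L_s$, since otherwise the regret is negative. Set
$$
K=\lceil\log_2(2+\widehat L_s)\rceil.
$$
Let $r'$ be the first marker in $[r,s]$, or $s+1$ if there is none. By the definition of markers, the learner loses at most $2$ on $[r,r'-1]$. We may therefore assume $r'\le s$.

**Choosing an expert.** Consider the expert started in round $r'$ with this $K$ and the following parameters.

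- The vector $\boldsymbol\alpha$ is given by Lemma 2 for the profile of $\mathbf u$ on $[r',s]$.
- The threshold $\theta$ is the smallest grid value that is at least a minimizer $\theta^*$ in the definition of $V$.
- The rate $\gamma$ is the largest grid value not exceeding $\sqrt{K/(V+1)}$. It exists because $V+1\le2^K$.

Since $\sqrt\theta\le2\sqrt{\theta^*}+2^{-K}$, these choices satisfy
$$
\sqrt\theta L+\sum_i[\epsilon_i-\theta]_+\le2V+1,\qquad\frac1\gamma\le16+2\sqrt{\frac{V+1}K}.\tag{10}
$$
Write $\mathbf x_t$ for the expert's predictions. Below, sums over $t$ range over $[r',s]$.

**The expert's loss.** Its losses $\ell_t$ are convex and satisfy $f_t\le\ell_t\le2f_t$. By (1), $\|\nabla\ell_t\|^2\le(5/4)^2\cdot2f_t\le4\ell_t$ almost everywhere. Lemma 2 gives
$$
\sum_t\ell_t(\mathbf x_t)\le L+4\gamma\sum_i[\epsilon_i-\theta]_++O(1+\Psi_d).\tag{11}
$$

**The meta-regret.** Put $q_t=\langle\nabla f_t(\mathbf w_t),\mathbf w_t-\mathbf x_t\rangle$. The expert's weight after round $s$ is
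$$
2^{-8K}\prod_t(1+\gamma q_t)\le1+\widehat L_s\le2^K.
$$
Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we get $\sum_t(q_t-\gamma q_t^2)\le7K/\gamma$. Let $\nu=3\gamma\sqrt\theta\le3/16$. Lemma 3 yields
$$
(1-\nu)\sum_tf_t(\mathbf w_t)\le(1+\nu)\sum_t\ell_t(\mathbf x_t)+\frac{7K}\gamma.
$$
Now $(1+\nu)/(1-\nu)\le1+3\nu\le2$. Together with (10) and (11), this gives
$$
\begin{aligned}
\operatorname{Regret}([r,s],\mathbf u)&\le2+9\gamma\sqrt\theta L+8\gamma\sum_i[\epsilon_i-\theta]_++\frac{14K}\gamma+O(1+\Psi_d)\\
&=O\big(\Psi_d+\sqrt{VK}+K\big).
\end{aligned}\tag{12}
$$

**Bounding $K$.** Apply (12) to $[1,s]$ and its best comparator. By Lemma 1,
$$
\widehat L_s\le L_1^s+O\big(\sqrt{L_1^sK}+K\big)\le2L_1^s+O\big(\ln(2+\widehat L_s)\big).
$$
Thus $\widehat L_s=O(1+L_1^s)$ and $K=O(\Lambda)$, which proves the first claim.

**The efficient variant.** Replace $\boldsymbol\alpha$ by a step size $\alpha\in\{2^{-2-j}:0\le j\le K\}$. Let the expert follow projected subgradient descent on $\ell_t$ with this step size, run from round $1$ without restarts. The subgradients $(1+4\gamma1_{f_t>\theta})\nabla f_t$ have squared norm at most $4\ell_t$. On any interval, the usual telescoping argument gives
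$$
\sum_t\big[\ell_t(\mathbf x_t)-\ell_t(\mathbf u)\big]\le\frac1{2\alpha}+2\alpha\sum_t\ell_t(\mathbf x_t).
$$
Since $\alpha\le1/4$, the left side is at most $1/\alpha+8\alpha L$. This is $O(1+\sqrt L)$ for a suitable grid value. So (11) holds with $\sqrt L$ in place of $\Psi_d$, and the rest of the proof is unchanged.

Only configurations with $K\le\lceil\log_2(2+T)\rceil$ are needed. Experts with the same $(\alpha,\gamma,\theta)$ have identical predictions and multiplicative updates, so their weights can be added together. This leaves $O(\log^3T)$ experts. ∎

### 4.6 Proof of Corollary 1

On $\mathcal F(\boldsymbol\epsilon,N)$ we have $L_1^T\le N(N^{1/3}+\ln N)$, so $\Lambda=O(\ln N)$. By Theorem 3 and Lemma 1, Algorithm 2 has static regret $O(N^{2/3}\sqrt{\ln N})$. It is therefore consistent when $N_1$ is large, and Theorem 3 gives the upper bound.

For the lower bound, the sequences of Theorem 1, padded with zero functions, belong to $\mathcal F(\boldsymbol\epsilon,N)$ and give $\Omega(\Psi_d)$. The sequences of Theorem 2, composed with the map $\mathbf w\mapsto w^{(1)}+1/2$, give $\Omega(\sqrt{V\ln N}+\ln N)$. The larger of the two bounds is at least half their sum. ∎

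## 5 Conclusion and Future Work

We have determined how far the small-loss adaptive bound for convex and smooth functions can be improved by using the comparator's individual losses. The optimal rate is the static rate plus a dimension-free price of adaptivity, $\sqrt{V\Lambda}+\Lambda$. For a flat profile in fixed dimension, this gives the exponent $3/4$, strictly between the known exponent $1/2$ and the static exponent $1$.

Three questions remain open. Our adaptive bounds match when the history is long relative to the interval, and better trade-offs may be possible for intervals that cover most of the horizon. Our bounds ignore the order of the comparator's losses, and order-sensitive bounds could be smaller. Finally, the efficient variant is optimal when $\Psi_d$ is of order $\sqrt L$, as for flat profiles with $d\ge1/\varepsilon$, but we do not have an efficient algorithm with the exact rate in every dimension.

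## Appendix A. Proof of Lemma 1

Since $S_k\le16^{-k}L$, we have $\Psi_d\le\sqrt L\sum_k8^{-k/2}\le2\sqrt L$. The bound on $V$ follows by taking $\theta=\max_i\epsilon_i$.

The definition of the buckets gives $S_0\ge U_0/16$ and $S_j\ge U_j$ for $j\ge1$. This proves the lower bound on $\Psi_d$.

For the upper bound, bucket $j$ contributes at most $U_j$ to every $S_k$. For $k>j$, it contributes at most $U_j\rho_k/\rho_{j+1}\le16^{-(k-j-1)}U_j$. By subadditivity of the square root,
$$
\Psi_d\le\sum_j\sqrt{U_j}\Big(\sum_{k\le j}2^{k/2}+\sum_{k>j}2^{k/2}4^{-(k-j-1)}\Big)\le6\sum_j\sqrt{2^jU_j}.
$$

A flat profile occupies a single bucket $j$. If $j\ge1$, then $U_j=nd\varepsilon^2$ and $2^j=\Theta(\ln(1+1/(d\varepsilon)))$. If $j=0$, then $U_0=n\varepsilon$ and $d\varepsilon\ln(1+1/(d\varepsilon))=\Theta(1)$. Both cases give the stated value of $\Psi_d$.

Finally, the function $\theta\mapsto\sqrt\theta\,\varepsilon+[\varepsilon-\theta]_+$ is concave on $[0,\varepsilon]$ and increasing afterwards. Its minimum is therefore $\min\{\varepsilon,\varepsilon^{3/2}\}=\varepsilon^{3/2}$, and $V=n\varepsilon^{3/2}$. ∎
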